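\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\rank}{\mathrm{rank}\,}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Optimal semicontinuity bounds for the von Neumann entropy under partial majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every $m\geq1$ and $\eps\in(0,1]$ we find the maximum of $S(\rho)-S(\sigma)$ when $\rho$ $m$-partially majorizes $\sigma$, $\frac12\|\rho-\sigma\|_1\leq\eps$, and $\rho$ obeys a rank constraint or an energy constraint given by a Hamiltonian satisfying the Gibbs condition. The maximum is expressed as an optimization over a few real variables, which simplifies in several ranges of $\eps$. It is strictly less than Shirokov's semicontinuity bound whenever that bound is positive.

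We deduce the exact asymptotics, as $\eps\to0$, of the $\eps$-sufficient majorization dimension for a quantum oscillator. The two versions of this dimension coincide for the oscillator at small $\eps$, but can be arbitrarily far apart for other Hamiltonians.

The exact state-dependent bound for an arbitrary Schur concave function and a classical version of the main theorem are also obtained.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\lambda^\rho_1\geq\lambda^\rho_2\geq\dots$ be the eigenvalues of a quantum state $\rho$. Following Shirokov \cite{Sh1}, we say that $\rho$ \emph{$m$-partially majorizes} a state $\sigma$ if
\begin{equation}\label{pm}
\sum_{i=1}^r\lambda_i^\rho\geq\sum_{i=1}^r\lambda_i^\sigma,\qquad r=1,\dots,m.
\end{equation}
When these inequalities hold for all $r$, the state $\rho$ majorizes $\sigma$ and the von Neumann entropy satisfies $S(\rho)\leq S(\sigma)$. When only $m$ of them are known, the difference $S(\rho)-S(\sigma)$ may be positive, and one wants to know how large it can be.

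The main theorem of \cite{Sh1} bounds this difference in terms of $m$, a bound $\eps$ on the trace distance, and the rank or energy of $\rho$. For $m=0$ it gives the one-sided form of Audenaert's inequality \cite{Aud} and the bound of Becker, Datta, Jabbour and Shirokov \cite{BDJS}, both of which are optimal. For $m\geq1$ it leaves a gap between the upper bounds and the examples. The subsequent article \cite{Sh2} gives a bound that depends on the whole spectrum of $\rho$ and applies to any Schur concave function. That bound is attained for certain states $\rho$, but not for all.

In this article we close both gaps. Theorem \ref{main} gives the optimal bounds under the rank and energy constraints for all $m\geq1$ and $\eps\in(0,1]$, assuming, as in \cite{Sh1}, the Gibbs condition on the Hamiltonian. Theorem \ref{local} gives the optimal bound for each fixed $\rho$. The arguments of \cite{Sh1,Sh2} replace $\sigma$ by an auxiliary state whose $(m+1)$-th diagonal entry may exceed the $m$-th, so that (\ref{pm}) may be lost. We use two transformations that preserve (\ref{pm}) and lead to a state $\sigma$ with a spectrum of the form $(b,a,\dots,a,t,0,\dots)$.

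We then apply these results to the $\eps$-sufficient majorization dimension introduced in \cite{Sh1}. For a quantum oscillator we find its asymptotics as $\eps\to0$, which removes a logarithmic factor from the known estimate. We also address the question, left open in \cite[Remark 6]{Sh1}, of how the two versions of this dimension are related.

\section{Preliminaries}

States are positive operators of unit trace on a separable infinite-dimensional Hilbert space. Put $\eta(x)=-x\ln x$, $\eta(0)=0$. We write $S(\rho)=\Tr\eta(\rho)$ for the von Neumann entropy, $S(p)=\sum_i\eta(p_i)$ for the Shannon entropy of a probability distribution $p$ on $\mathbb N$, and $h(x)=\eta(x)+\eta(1-x)$ for the binary entropy. The entropy is lower semicontinuous and Schur concave \cite{W}. The Mirsky inequality \cite{Mir} states that
\begin{equation}\label{mirsky}
\sum_i|\lambda_i^\rho-\lambda_i^\sigma|\leq\|\rho-\sigma\|_1 .
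\end{equation}

Throughout, $H=\sum_{i\geq1}h_i|\tau_i\rangle\langle\tau_i|$, where $\{\tau_i\}$ is an orthonormal system and the numbers $0\leq h_1\leq h_2\leq\dots$ satisfy the \emph{Gibbs condition}
\begin{equation}\label{gibbs}
\sum_ie^{-\beta h_i}<+\infty\quad\text{for all }\beta>0 .
\end{equation}
A state not supported by the closed span of $\{\tau_i\}$ has infinite energy by convention. Ky Fan's principle gives
\begin{equation}\label{kyfan}
\sum_ih_i\lambda_i^\rho\leq\Tr H\rho .
\end{equation}
For $E\geq h_1$ let $F_H(E)$ be the maximal entropy of a state with $\Tr H\rho\leq E$. This function is finite and continuous, and $F_H(E)=o(E)$ as $E\to+\infty$ (see \cite[Section 2]{Sh1} and the references there). We set $H_m=\sum_{i\geq m+2}h_i|\tau_i\rangle\langle\tau_i|$, so that $F_{H_m}$ is defined on $[h_{m+2},+\infty)$. For the number operator $\hat N$ of an oscillator, $h_i=i-1$ and
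$$F_{\hat N}(E)=g(E)\doteq(E+1)\ln(E+1)-E\ln E.$$

We fix $m\geq1$ and $\eps\in(0,1]$, and put $n=m+1$. A pair $(\rho,\sigma)$ is called \emph{admissible} if (\ref{pm}) holds and $\frac12\|\rho-\sigma\|_1\leq\eps$. Finally,
$$
x_+=\max\{x,0\},\qquad [x]_v^u=\min\{u,\max\{v,x\}\},\qquad D(x\|y)=x\ln\frac xy-x+y .
$$

\section{The main results}

\subsection{Optimal semicontinuity bounds}

We consider three constraints on the state $\rho$:
\begin{itemize}
\item[(A)] $\rank\rho\leq d$, where $d>n$;
\item[(B)] $\Tr H\rho-\sum_{i=1}^{n}h_i\lambda_i^\rho\leq E$, where $E\geq0$;
\item[(C)] $\Tr H\rho\leq E$, where $E\geq h_1$.
\end{itemize}
The first two correspond to the two parts of \cite[Theorem 1]{Sh1}, and the third to \cite[Remark 1]{Sh1}.

Let $\Theta$ consist of the point $(0,1)$ and all $(a,b)$ with $0<a\leq b\leq1-(m-1)a$. For $(a,b)\in\Theta$ define a probability distribution $q^{a,b}$ by
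$$
\sum_{i=1}^rq_i^{a,b}=\min\{b+(r-1)a,\,1\},\qquad r\geq1,
$$
and put $q^a=q^{a,a}$. Thus $q^a$ consists of $\lfloor1/a\rfloor$ entries equal to $a$, followed by the remainder. For a finitely supported nonnegative sequence $q$ and a positive summable sequence $\gamma$ let
$$
\Psi_l(q,\gamma)=\inf_{0<v\leq u}\Big\{\eps\ln\frac uv+\sum_{i\geq l}D\big(q_i\,\big\|\,[q_i]_{v\gamma_i}^{u\gamma_i}\big)\Big\}.
$$

\begin{theorem}\label{main}
Let $m\geq1$, $\eps\in(0,1]$, and let $H$ satisfy (\ref{gibbs}). Under each of the constraints {\rm(A), (B), (C)} the difference $S(\rho)-S(\sigma)$ attains its maximum over admissible pairs.

{\rm A)} Under {\rm(A)} the maximum is
\begin{equation}\label{OA}
\Omega_A=\max_{1/d\leq a\leq1/n}\ \sum_{i=n}^d\Big(\eta\big([q_i^a]_v^u\big)-\eta(q_i^a)\Big).
\end{equation}
Here, with $c=(1-ma)/(d-m)$, the levels $v\leq c\leq u$ solve
\begin{equation}\label{levels}
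\sum_{i=n}^d(q_i^a-u)_+=\sum_{i=n}^d(v-q_i^a)_+=\min\Big\{\eps,\sum_{i=n}^d(q_i^a-c)_+\Big\}.
\end{equation}

{\rm B)} Under {\rm(B)} the maximum is
\begin{equation}\label{OB}
\Omega_B=\max_{0<a\leq1/n}\ \inf_{\beta>0}\Big\{\beta\Big(E-\sum_{i>n}h_iq_i^a\Big)+\Psi_n(q^a,\gamma)\Big\},
\end{equation}
where $\gamma_n=1$ and $\gamma_i=e^{-\beta h_i}$ for $i>n$.

{\rm C)} Under {\rm(C)} the maximum is
\begin{equation}\label{OC}
\Omega_C=\max_{(a,b)\in\Theta}\ \inf_{\beta>0,\ \alpha_1,\alpha_2\geq0}\Big\{\beta\Big(E-\sum_ih_iq_i^{a,b}\Big)+\Psi_1(q^{a,b},\gamma)\Big\},
\end{equation}
where $\gamma_i=\exp(-\beta h_i+\alpha_1\mathbf 1_{i=1}+\alpha_2\mathbf 1_{i\leq m})$.
\end{theorem}

\begin{proof}
We reduce the claims to Theorem \ref{cl} in Section 5. By (\ref{mirsky}), the spectra of an admissible pair of states form an admissible pair of distributions. The spectrum of $\rho$ obeys the corresponding classical constraint, by (\ref{kyfan}) in cases (B) and (C). Conversely, take a maximizing pair of distributions, arrange both in non-increasing order, and use them as the eigenvalues of states diagonal in $\{\tau_i\}$. These states form an admissible pair, obey the constraint, and have the same entropy difference.
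\end{proof}

To compare Theorem \ref{main} with \cite{Sh1}, put $W(0)=0$ and
$$
\begin{array}{lll}
W(x)=x\ln(d-n),&X=[0,\eps]&\text{in case (A)},\\[2pt]
W(x)=xF_{H_m}(E/x),&X=\{x\in[0,\eps]:xh_{m+2}\leq E\}&\text{in case (B)}.
\end{array}
$$
By Theorem 1 and Remark 5 in \cite{Sh1}, the upper bound obtained there is
\begin{equation}\label{old}
\max_{x\in X}\{W(x)+h(x)\}.
\end{equation}
The next two corollaries are proved in Section 5.

\begin{corollary}\label{simple}
Let $\Omega$ be $\Omega_A$ or $\Omega_B$. For every $\eps\in(0,1]$,
\begin{equation}\label{all}
\Omega\leq\max_{x\in X}\{W(x)+h(x)-x\ln(m+1)\}.
\end{equation}
In particular, $\Omega$ is strictly less than (\ref{old}) whenever (\ref{old}) is positive. If $\eps\leq\frac{2}{(m+1)(m+2)}$, then
\begin{equation}\label{small}
\Omega=\max_{x\in X}\Big\{W(x)+\frac{h((m+1)x)}{m+1}\Big\}.
\end{equation}
\end{corollary}

Since $\Omega_C\leq\Omega_B$ for the same $E$, the improvement is strict under (C) as well. The lower bound in (\ref{small}) comes from the examples constructed in \cite{Sh1}. What is new in (\ref{small}) is that no other pair does better.

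\begin{corollary}\label{rank}
Let $s_k=1-m/k$ and $x_k=\min\{\eps,s_k(d-k)/(d-m)\}$. If $\eps\leq2/3$, then
\begin{equation}\label{finite}
\Omega_A=\max_{k=m+1,\dots,d-1}\Big\{x_k\ln\frac{d-k}{k-m}+s_kh\Big(\frac{x_k}{s_k}\Big)\Big\}.
\end{equation}
If $\eps=1$, then
\begin{equation}\label{one}
\Omega_A=\max_{k=m+1,\dots,d-1}\Big(1-\frac mk\Big)\ln\frac{d-m}{k-m}.
\end{equation}
\end{corollary}

\begin{example}
Let $\eps=1$. Under (A) the bound (\ref{old}) equals $\ln(d-m)$, while already (\ref{all}) gives $\ln(d/(m+1))$. For $d=100$ and $m=9$ these are about $4.51$ and $2.30$. The optimal value (\ref{one}) is about $1.16$.
\end{example}

\begin{remark}
Two ingredients of (\ref{OA}) are known. Clipping at two levels maximizes the entropy in a total variation ball \cite{HY,HD,HOS}. The distribution $q^a$ minimizes the entropy when the largest probability is $a$ (see \cite{FM}). For $m=1$ and $\eps=1$, part A follows from the latter fact and Fano's inequality.
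\end{remark}

\subsection{The $\eps$-sufficient majorization dimension of the set of states with bounded energy}

In this subsection $h_1=0$, $E>0$, and the distance between the states is unrestricted. Let $\tilde\Delta_m$ be the supremum of $S(\rho)-S(\sigma)$ under the conditions (\ref{pm}) and $\Tr H\rho\leq E$. Let $\Delta_m$ be the same supremum with the extra condition $\Tr H\sigma\leq E$. Both are non-increasing in $m$. The two versions of the dimension defined in \cite{Sh1} are
\begin{align*}
m(\eps,H,E)&=\min\{m\geq1:\Delta_m\leq\eps F_H(E)\},\\
\tilde m(\eps,H,E)&=\min\{m\geq1:\tilde\Delta_m\leq\eps F_H(E)\},
\end{align*}
where $\eps$ now denotes a relative error.

For $m\geq2$ with $h_{m+1}>0$ put $Y_m(\beta)=\sum_{i=2}^me^{-\beta h_i}$, $Z_m(\beta)=\sum_{i>m}e^{-\beta h_i}$ and
\begin{equation}\label{Lam}
\Lambda_m(\beta)=(m-1)\ln\frac{Y_m(\beta)}{m-1}+\max_{j=1,2,\dots}j\ln\frac{Z_m(\beta)}j .
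\end{equation}
This function is continuous and strictly decreasing. It tends to $+\infty$ as $\beta\to0$ and is negative when $Z_m(\beta)<1$. Hence it has a unique zero $\beta_m>0$.

\begin{proposition}\label{linear}
If $F_H(E)\leq\ln(1+Y_m(\beta_m))$, then
$$\tilde\Delta_m=\beta_mE.$$
For given $H$ and $E$ this condition holds for all sufficiently large $m$. For all sufficiently small $\eps$, the number $\tilde m(\eps,H,E)$ is the least $m$ with $\beta_mE\leq\eps F_H(E)$.
\end{proposition}

\begin{proof}
Write $\beta,Y,Z$ for $\beta_m,Y_m(\beta_m),Z_m(\beta_m)$. By Theorem \ref{cl}, $\tilde\Delta_m=S(p)-S(q)$ for some $q=q^{a,b}$ and $p$ with
$$
\sum_ih_ip_i\leq E,\qquad p_1\geq b,\qquad \sum_{i\leq m}p_i=b+\mu,\quad\text{where }\mu=(m-1)a.
$$
If $a=0$, then $p=q$. If $\mu>bY$, then $b<1/(1+Y)$, so $S(q)\geq-\ln b>F_H(E)\geq S(p)$. For the upper bound we may therefore assume $0<\mu\leq bY$.

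Compare $(p_1,\dots,p_m)$ with the vector $(b,\mu e^{-\beta h_2}/Y,\dots,\mu e^{-\beta h_m}/Y)$, which has the same sum. Nonnegativity of the relative entropy gives
$$
\sum_{i\leq m}(\eta(p_i)-\beta h_ip_i)\leq-p_1\ln b-(b+\mu-p_1)\ln\frac\mu Y\leq\eta(b)+\mu\ln\frac Y\mu .
$$
Write $1-b-\mu=(j+\xi)a$ with an integer $j\geq0$ and $\xi\in[0,1)$. In the same way, the sum over $i>m$ is at most $(j+\xi)a\ln\frac{Z}{(j+\xi)a}$. Subtracting $S(q)$, we obtain
$$
S(p)-S(q)-\beta E\leq a\Big((m-1)\ln\frac Y{m-1}+(j+\xi)\ln\frac Z{j+\xi}-\eta(\xi)\Big).
$$
The right-hand side is convex in $\xi\in[0,1]$. It is nonpositive at both endpoints, because $\Lambda_m(\beta)=0$ and $Y\leq m-1$. Thus $\tilde\Delta_m\leq\beta E$.

Now let $j$ attain the maximum in (\ref{Lam}), and let $k=m+j$, $0<a\leq1/k$ and $b=1-(k-1)a$. Take $q=q^{a,b}$ and
\begin{equation}\label{ext}
p_1=b,\qquad p_i=\frac{(m-1)a}{Y}e^{-\beta h_i}\ \ (2\leq i\leq m),\qquad p_i=\frac{ja}{Z}e^{-\beta h_i}\ \ (i>m).
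\end{equation}
Then $p$ $m$-partially majorizes $q$, and $\Lambda_m(\beta)=0$ gives $S(p)-S(q)=\beta\sum_ih_ip_i$. The energy of $p$ is proportional to $a$. It exceeds $E$ at $a=1/k$, since there $S(p)\geq\ln k>\ln(1+Y)\geq F_H(E)$. So it equals $E$ for some $a$, and $\tilde\Delta_m=\beta E$.

For each fixed $\beta>0$ we have $Z_m(\beta)<1$ for large $m$. Hence $\beta_m\to0$ and $Y_m(\beta_m)\to+\infty$, which proves the second claim. The last claim follows because all $\tilde\Delta_m$ and $\beta_m$ are positive, so any finite set of values of $m$ is excluded when $\eps$ is small.
\end{proof}

\begin{corollary}\label{osc}
Let $E>0$, and let $\kappa=0.640\ldots$ be the positive zero of
$$\Lambda(x)=\ln\frac{1-e^{-x}}x+\frac{e^{-1-x}}x .$$
Then $m(\eps,\hat N,E)=\tilde m(\eps,\hat N,E)$ for all sufficiently small $\eps$, and
$$m(\eps,\hat N,E)\sim\frac{\kappa E}{\eps\,g(E)}\qquad\text{as }\eps\to0 .$$
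\end{corollary}

\begin{proof}
For $x>0$ we have $Y_m(x/m)/m\to(1-e^{-x})/x$ and $Z_m(x/m)/m\to e^{-x}/x$. The maximizing $j$ in (\ref{Lam}) lies within $1$ of $Z_m/e$. Hence $\Lambda_m(x/m)/m\to\Lambda(x)$. Since $\Lambda$ is strictly decreasing, $m\beta_m\to\kappa$, and Proposition \ref{linear} gives the asymptotics of $\tilde m$.

In (\ref{ext}) we have $j/m\to y=e^{-1-\kappa}/\kappa$. The energies of $q$ and $p$, divided by $am^2$, tend respectively to
$$
\frac{(1+y)^2}2<0.9\qquad\text{and}\qquad\frac1\kappa-\frac1{e^\kappa-1}+y\Big(1+\frac1\kappa\Big)>1.2 .
$$
So for large $m$ the extremal $q$ also has energy at most $E$, and $\Delta_m=\tilde\Delta_m>0$. The two dimensions therefore agree for small $\eps$.
\end{proof}

For comparison, the estimate in \cite[Corollary 2]{Sh1} requires $h(E/(m+1))\leq\eps g(E)$ when $\eps$ is small. It is thus of order at least $\eps^{-1}\ln(1/\eps)$.

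For general Hamiltonians, $\tilde m$ cannot be bounded by any function of $m$ alone.

\begin{proposition}
For every natural $M$ there exist $\eps\in(0,1)$ and $H$ satisfying (\ref{gibbs}), with $h_1=0$, such that $m(\eps,H,\frac13)\leq2$ and $\tilde m(\eps,H,\frac13)>M$.
\end{proposition}

\begin{proof}
Let $E=1/3$, $d\geq3$, $h_1=0$, $h_2=\dots=h_d=1$ and $h_i=i$ for $i>d$. The distribution $(\frac23,\frac1{3(d-1)},\dots,\frac1{3(d-1)})$ has energy $E$ and $M$-partially majorizes the uniform distribution on $2M$ points. Hence
$$\tilde\Delta_M\geq\tfrac13\ln(d-1)-\ln(2M).$$

Let $p,q$ be the spectra of a pair in the definition of $\Delta_2$, and put $y=1-q_1$. Then $y\leq1/3$ and $\sum_{i>2}p_i\leq y-q_2$. Apply the inequality $\eta(t)\leq ct+e^{-c}$ to $t=p_i$, with $c=\ln d$ for $3\leq i\leq d$ and $c=i$ for $i>d$. This gives $S(p)\leq(y-q_2)\ln d+4$. If $y>0$, then
$$S(q)\geq-y\ln q_2\geq y\ln\ln d-q_2\ln d,$$
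because $y\ln(q_2\ln d)\leq q_2\ln d$. If $y=0$, then $S(p)=0$. Consequently,
$$\Delta_2\leq\tfrac13(\ln d-\ln\ln d)+4 .$$
For large $d$ we can choose $\eps$ with $\Delta_2<\eps F_H(E)<\tilde\Delta_M\leq F_H(E)$.
\end{proof}

\section{The exact state-dependent bound}

\subsection{General case}

Let $\rho=\sum_ip_i|\varphi_i\rangle\langle\varphi_i|$, where $\{\varphi_i\}$ is orthonormal and $p_1\geq p_2\geq\dots$. Put $P_r=\sum_{i\leq r}p_i$ and
$$
\theta(a)=\sum_{i\leq m}(a-p_i)_+,\qquad I(p)=\{a\in[p_m,P_m/m]:\theta(a)\leq\eps\}.
$$
The set $I(p)$ is a closed interval containing $p_m$. For $a\in I(p)$ let $L_r=P_m+(r-m)a$, and let $\hat p^a$ be the sequence with partial sums
\begin{equation}\label{hat}
\hat P_r=\begin{cases}\min\{L_r,\,P_r\},&0\leq r\leq m,\\ \min\{L_r,\,P_r+\eps-\theta(a),\,1\},&r\geq m.\end{cases}
\end{equation}
Both lines give $\hat P_m=P_m$. Set $\hat\rho^a=\sum_i\hat p_i^a|\varphi_i\rangle\langle\varphi_i|$.

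\begin{theorem}\label{local}
Let $m\geq1$, $\eps\in(0,1]$, and let $f$ be a Schur concave function on states. For every state $\rho$ with finite $f(\rho)$,
$$
\sup\{f(\rho)-f(\sigma):(\rho,\sigma)\text{ is admissible}\}=f(\rho)-\inf_{a\in I(p)}f(\hat\rho^a).
$$
\end{theorem}

\begin{proof}
By Lemma \ref{steep} in Section 5, all the pairs $(\rho,\hat\rho^a)$ are admissible. By the same lemma and (\ref{mirsky}), if $(\rho,\sigma)$ is admissible then one of the states $\hat\rho^a$ majorizes $\sigma$.
\end{proof}

The states $\hat\rho^a$ are constrained analogues of the steepest state in a trace norm ball \cite{HD,HOS}. Theorem 1 in \cite{Sh2} bounds the same supremum by $f(\rho)-f(\rho_{m,\eps})$, where $\rho_{m,\eps}$ is obtained by moving weight up to $\eps$ from the smallest eigenvalues of $\rho$ to the $(m+1)$-th one. The pair $(\rho,\rho_{m,\eps})$ need not be admissible, and the following example shows that the resulting loss can be arbitrarily large.

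\subsection{The case of a quantum oscillator}

Let $\rho$ be the Gibbs state of an oscillator with integer mean number of quanta $N\geq1$, and let $m=1$, $\eps=1$. Then $I(p)=\{1/(N+1)\}$, and $\hat p^a$ is uniform on $N+1$ points. By Theorem \ref{local}, the maximal entropy difference is
$$g(N)-\ln(N+1)=N\ln(1+1/N)<1.$$
The bound in \cite[Example 2]{Sh2} equals $Ng(N)/(N+1)$, which grows like $\ln N$.

\section{The classical version of Theorem \ref{main} and its proof}

Distributions in this section are probability distributions on $\mathbb N$. Capital letters denote their partial sums, and \emph{ordered} means non-increasing. A pair $(p,q)$ is \emph{admissible} if the non-increasing rearrangements of $p$ and $q$ satisfy (\ref{pm}) and
$$\TV(p,q)\doteq\sum_i(p_i-q_i)_+=\sum_i(q_i-p_i)_+\leq\eps.$$
The classical constraints are
$$
\text{(a) } p_i=0\text{ for }i>d,\qquad\text{(b) }\sum_{i>n}h_ip_i\leq E,\qquad\text{(c) }\sum_ih_ip_i\leq E,
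$$
with $d$ and $E$ as in (A), (B), (C). By summation by parts, each constraint is preserved when the partial sums of $p$ are increased. Together with (\ref{mirsky}), this shows that ordering both distributions preserves the constraints and admissibility.

\begin{theorem}\label{cl}
Under the assumptions of Theorem \ref{main}, the maximum of $S(p)-S(q)$ over admissible pairs obeying {\rm(a)}, {\rm(b)} or {\rm(c)} exists and equals $\Omega_A$, $\Omega_B$ or $\Omega_C$, respectively. In cases {\rm(a)} and {\rm(b)} it is attained at a pair with
\begin{equation}\label{red}
q=q^a,\qquad0<a\leq1/n,\qquad p_1=\dots=p_m=a\geq p_n,
\end{equation}
where $a\geq1/d$ in case {\rm(a)}. In case {\rm(c)} it is attained at a pair with
\begin{equation}\label{redc}
q=q^{a,b},\qquad(a,b)\in\Theta,\qquad p_1\geq b,\qquad P_m=Q_m .
\end{equation}
\end{theorem}

\begin{proof}
We use Lemmas \ref{steep}--\ref{dual}, proved at the end of the section.

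\emph{Existence.} Take a maximizing sequence of ordered pairs with $S(q)\leq S(p)$. The distributions $p$ lie in a compact subset of $\ell_1$ on which $S$ is continuous (see the proof of Lemma \ref{dual}), so $S(p)\leq C$ for some $C$. Since $q_i\leq1/i$, we have $\sum_{i>r}q_i\leq C/\ln r$ for $r\geq2$. Hence a subsequence of the pairs converges in $\ell_1$. Its limit is admissible, and it is a maximizer by the lower semicontinuity of $S$.

\emph{Form of a maximizer.} Let $(p,q)$ be an ordered maximizing pair. By Lemma \ref{steep} and Schur concavity we may take $q=\hat p^a$. In case (c), Lemma \ref{pack} now gives (\ref{redc}).

In cases (a) and (b), note that $(p_1,\dots,p_m)$ majorizes $(q_1,\dots,q_m)$ and has the same sum. So these entries contribute a nonpositive amount to $S(p)-S(q)$. Replace all of them, in both distributions, by $P_m/m$. The new pair is ordered and admissible and obeys the constraint, so it is again a maximizer.

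Apply Lemmas \ref{steep} and \ref{pack} to the new pair. Now $I(p)$ consists of the single point $a=P_m/m>0$, with $a\geq1/d$ in case (a), and $b=a$. By (\ref{hat}), the vector $z=\hat p^a-p$ satisfies $z_1=\dots=z_m=0\leq z_n$. We obtain the maximizing pair $(q^a-z,q^a)$, which has the form (\ref{red}) if $a\leq1/n$.

If $a>1/n$, replace this pair by $(q^{1/n}-z,q^{1/n})$. Only the first $n$ entries change, so the constraint still holds, and the pair is admissible. The two $n$-th entries increase by the same amount. Since $z_n\geq0$ and $\eta$ is concave, the entropy difference does not decrease. This proves (\ref{red}).

\emph{Value of the maximum.} Let $q=q^{a,b}$, and let $p$ be any distribution with $P_1\geq Q_1$, $P_m\geq Q_m$ and $\TV(p,q)\leq\eps$. The partial sums of the rearrangement of $p$ are concave in $r$ and are at least $P_r$, while $Q_r$ is affine for $1\leq r\leq m$. Thus $(p,q)$ is admissible. It therefore remains to maximize over such $p$ for fixed $q$, subject to the constraint. In cases (a) and (b) we may also fix $q=q^a$ and $p_1=\dots=p_m=a$.

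In case (c), Lemma \ref{dual} with $l=1$, $e_i=h_i$, $J_1=\{1\}$ and $J_2=\{1,\dots,m\}$ gives (\ref{OC}). In case (b), the same lemma with $l=n$, $e_n=0$, $e_i=h_i$ for $i>n$ and no sets $J_s$ gives (\ref{OB}).

In case (a), put $w_i=[q_i^a]_v^u$ for $n\leq i\leq d$. By (\ref{levels}), $w$ is an allowed choice of $(p_n,\dots,p_d)$. If the minimum in (\ref{levels}) equals its second argument, then $w$ is constant and hence optimal. Otherwise $v>0$, and concavity gives, for every allowed $p$,
$$
\sum_{i=n}^d(\eta(p_i)-\eta(w_i))\leq\sum_{i=n}^d(q_i-p_i)\ln w_i-\sum_{i=n}^d(q_i-w_i)\ln w_i .
$$
The first sum on the right is at most $\eps\ln(u/v)$, and the second equals $\eps\ln(u/v)$. So $w$ is optimal, which gives (\ref{OA}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{simple}]
Take a maximizing pair of the form (\ref{red}), and let $z=q-p$ and $x=\TV(p,q)$. For the upper bounds we may assume $x>0$. As in \cite{Sh1}, consider the distribution $(p-q)_+/x$. It is supported on the indices $i>n$, and its entries are at most $p_i/x$. Hence $x\in X$, and the subadditivity of $\eta$ gives
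\begin{equation}\label{minus}
\sum_{z_i<0}(\eta(p_i)-\eta(q_i))\leq\sum_{z_i<0}\eta(-z_i)\leq W(x)+\eta(x).
\end{equation}
The remaining terms satisfy
$$
\Sigma\doteq\sum_{z_i>0}(\eta(p_i)-\eta(q_i))=\sum_{z_i>0}\Big(z_i\ln q_i+q_i\,\eta\Big(1-\frac{z_i}{q_i}\Big)\Big)\leq-x\ln n+\eta(1-x).
$$
Here we used $q_i\leq1/n$ and Jensen's inequality with the weights $q_i>0$ and the points $1-(z_i)_+/q_i$. This proves (\ref{all}). The maximum in (\ref{all}) is either zero or attained at some $x>0$, which proves the claim of strictness.

Now let $\eps\leq2/(n(n+1))$, so that $t\doteq1/n-x\geq m/(n(n+1))$. Put $T(y)=\int_t^\infty(y-s)_+\,ds/s$. For $0\leq y'\leq y$,
\begin{equation}\label{int}
\eta(y')-\eta(y)=\int_{y'}^y(1+\ln s)\,ds\leq(y-y')(1+\ln t)+T(y),
\end{equation}
with equality if $y'=t$. Suppose that $s\geq t$ and that exactly $j\geq1$ of the entries $q_i$ with $i>m$ exceed $s$. As $q$ is ordered, their sum is at most $j/(m+j)$. Hence
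$$
\sum_{i>m}(q_i-s)_+\leq\frac j{m+j}-js=\frac1n-s+(j-1)\Big(\frac m{n(m+j)}-s\Big)\leq\frac1n-s .
$$
Integration gives $\sum_{i>m}T(q_i)\leq T(1/n)$. By (\ref{int}),
$$\Sigma\leq x(1+\ln t)+T(1/n)=\eta(1/n-x)-\eta(1/n).$$
Adding (\ref{minus}), we get $\Omega\leq W(x)+h(nx)/n$.

Conversely, every $x\in X$ gives this value for the pair from \cite{Sh1}: $q=q^{1/n}$ and $p=(1/n,\dots,1/n,1/n-x,xw)$, where $w$ has maximal entropy on the indices $i>n$ subject to the constraint on $p$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{rank}]
At $a=1/k$ the sum in (\ref{OA}) equals the $k$-th expression in (\ref{finite}), which for $\eps=1$ is the $k$-th expression in (\ref{one}). The sum vanishes at $a=1/d$ and is positive at $a=1/n$. It is thus enough to exclude a maximizer $a\in(\frac1{k+1},\frac1k)$ with $n\leq k<d$. Suppose there is one, and put $j=k-m\geq1$ and $t=1-ka\in(0,a)$.

If $\eps=1$, the sum equals $s\ln\frac{d-m}s-j\eta(a)-\eta(t)$, where $s=1-ma>t$. Its second derivative in $a$ is $-m^2/s+j/a+k^2/t>0$, a contradiction.

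Let $\eps\leq2/3$, and let $x>0$ be the common value in (\ref{levels}). Then $0<v\leq u<a$. In each of the three cases below we vary $a$, keeping $x$ and the stated formulas for the clipped entries fixed. Nearby values of $a$ give admissible pairs obeying (a). So their entropy difference $f(a)$ must have a local maximum at the given point.

\emph{Case $t<v$.} There are $j$ entries $u=a-x/j$ and $d-k$ entries $v=(t+x)/(d-k)$. Since $t<u$ and $t+x<ka$,
$$f''(a)=-\frac x{au}+\frac{k^2x}{t(t+x)}>0,$$
which is impossible.

\emph{Case $v\leq t\leq u$.} There are $j$ entries $u=a-x/j$, one entry $t$, and $d-k-1$ entries $v=x/(d-k-1)$. Then $f'(a)=j\ln(a/u)>0$, which is also impossible.

\emph{Case $t>u$.} There are $j+1$ entries $u=(1-ma-x)/(j+1)$ and $d-k-1$ entries $v=x/(d-k-1)$. Omitting the constant contribution of the latter, we have
$$f(a)=(j+1)\eta(u)-j\eta(a)-\eta(t)=x\ln a+(j+1)u\ln\frac au-t\ln\frac at .$$
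Here $f'(a)=k\ln\frac at-m\ln\frac au$ and $f''(a)=-\frac{m^2}{(j+1)u}+\frac ja+\frac{k^2}t$. At a local maximum, therefore,
\begin{equation}\label{crit}
m\ln\frac au=k\ln\frac at,\qquad(j+1)u<\frac{m^2}{k^2}\,t<\frac mk\,t .
\end{equation}
It follows that $f(a)<x\ln a$ and $x=ja+t-(j+1)u>j/k$. As $x\leq2/3$, we get $j+1\leq2m$.

The same formulas define an admissible pair obeying (a) at $a_0=1/(k+1)$. Indeed, the number $\delta=1-ma_0-x=(j+1)a_0-x$ satisfies
$$m(a-a_0)<\delta<ma_0/k,$$
because $j/k<x<1-ma$. We have $f(a_0)=x\ln a_0+\delta\ln(1+x/\delta)$. So a contradiction follows once we show that
\begin{equation}\label{goal}
\delta\ln(1+x/\delta)\geq x\ln(a/a_0).
\end{equation}
The left-hand side exceeds $m(a-a_0)\ln((j+1)k/m)$, and the right-hand side is less than $(j+1)(a-a_0)$. Thus (\ref{goal}) holds if
$$m\ln\big((j+1)(1+j/m)\big)\geq j+1 .$$
The expression on the left increases with $m$. For $j\geq3$ the inequality holds already at $m=(j+1)/2$, since $\ln(3j+1)>2$. For $j=1,2$ it holds at $m=2$, since $2\ln3>2$ and $2\ln6>3$.

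Only $m=j=1$ remains. Here (\ref{crit}) gives $t/a=u/t<1/8$. Hence $a>8/17$, $x<9/17$ and $\delta/x>7/27$. The function $y\ln(1+1/y)$ is increasing, so (\ref{goal}) follows from $\frac7{27}\ln\frac{34}7>0.409>\ln\frac32>\ln\frac a{a_0}$.
\end{proof}

The first two lemmas use the notation of Section 4.1.

\begin{lemma}\label{steep}
Let $p$ be an ordered distribution.

{\rm A)} For every $a\in I(p)$, the sequence $\hat p^a$ is an ordered distribution and the pair $(p,\hat p^a)$ is admissible.

{\rm B)} If $q$ is ordered and $(p,q)$ is admissible, then $a=\max\{p_m,q_m\}$ belongs to $I(p)$ and $\hat p^a$ majorizes $q$.
\end{lemma}

\begin{proof}
A) We have $\hat P_0=0$ and $\hat P_r\to1$ (if $a=0$, then $P_m=1$). On each of the two ranges in (\ref{hat}), $\hat P_r$ is a minimum of nondecreasing concave sequences. Since $\hat P_r\leq L_r$ with equality at $r=m$, we also have $\hat p^a_m\geq a\geq\hat p^a_{m+1}$. So $\hat p^a$ is an ordered distribution, and (\ref{hat}) shows that $p$ $m$-partially majorizes it.

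An increment of a minimum of two sequences is at most the larger of their increments. For $i\leq m$ this gives $\hat p_i^a\leq\max\{a,p_i\}$, whence $\sum_{i\leq m}(\hat p_i^a-p_i)_+\leq\theta(a)$. For $r\geq m$ write
$$\hat P_r-P_r=\min\{U_r,1-P_r\},\qquad U_r=\min\{L_r-P_r,\eps-\theta(a)\}.$$
The sequence $U_r$ is nondecreasing because $a\geq p_m$, and $U_m=0$. The sequence $1-P_r$ is non-increasing. Hence $(\hat p_i^a-p_i)_+\leq U_i-U_{i-1}$ for $i>m$, and these terms sum to at most $\eps-\theta(a)$. Thus $\TV(p,\hat p^a)\leq\eps$.

B) Since $mq_m\leq Q_m\leq P_m$, we have $p_m\leq a\leq P_m/m$. For $i\leq m$ we have $a\leq\max\{p_i,q_i\}$, so $(a-p_i)_+\leq(q_i-p_i)_+$. Therefore
$$\theta(a)+\sum_{i>m}(q_i-p_i)_+\leq\eps .$$
This shows that $a\in I(p)$ and, together with $Q_m\leq P_m$, that $Q_r\leq P_r+\eps-\theta(a)$ for $r\geq m$.

It remains to check that $Q_r\leq L_r$. For $r\geq m$ this holds because $q_i\leq a$ for $i>m$. For $r<m$ it follows from $Q_r\leq Q_m-(m-r)q_m$ if $a=q_m$, and from $Q_r\leq P_r\leq P_m-(m-r)p_m$ if $a=p_m$.
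\end{proof}

\begin{lemma}\label{pack}
Let $p$ be an ordered distribution, $a\in I(p)$, $b=P_m-(m-1)a$ and $z=\hat p^a-p$. Then $(a,b)\in\Theta$, and $p^*=q^{a,b}-z$ and $q^*=q^{a,b}$ form an admissible pair of distributions. Moreover, $p_1^*\geq b$, $P_m^*=Q_m^*$, $P_r^*\geq P_r$ for all $r$, and
\begin{equation}\label{term}
\eta(p_i^*)-\eta(q_i^*)\geq\eta(p_i)-\eta(\hat p_i^a)\qquad\text{for all }i .
\end{equation}
\end{lemma}

\begin{proof}
We have $ma\leq P_m\leq1$, and $a=0$ forces $P_m=1$. So $(a,b)\in\Theta$, and $Q_r^*=\min\{L_r,1\}$ for $r\geq1$. Put
$$G_r=Q_r^*-\hat P_r\geq0,\qquad R_r=\hat P_r-P_r,\qquad t_i=G_i-G_{i-1}.$$
Then $G_0=G_m=0$, $z_i=R_i-R_{i-1}$, $q_i^*=\hat p_i^a+t_i$ and $p_i^*=p_i+t_i$.

By (\ref{hat}), $R_r\leq0$ for $0\leq r\leq m$ and $R_r\leq\eps-\theta(a)$ for $r\geq m$. In both ranges equality holds whenever $G_r>0$. Any two consecutive indices lie in a common range. Hence $z_i>0$ implies $G_{i-1}=0$, and $z_i<0$ implies $G_i=0$. Thus
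\begin{equation}\label{sign}
z_i>0\ \Rightarrow\ t_i\geq0,\qquad z_i<0\ \Rightarrow\ t_i\leq0 .
\end{equation}
If $z_i>0$ then $p_i^*\geq p_i$, and otherwise $p_i^*\geq q_i^*$. So $p^*$ is a distribution, and $P_r^*=P_r+G_r\geq P_r$.

For $r\leq m$ we have $Q_r^*-P_r^*=R_r\leq0$, with equality at $r=m$. Also $q^*$ is ordered and $\TV(p^*,q^*)=\TV(p,\hat p^a)\leq\eps$, so the pair is admissible. Finally, by concavity the function $y\mapsto\eta(y-z_i)-\eta(y)$ is nondecreasing if $z_i\geq0$ and non-increasing if $z_i\leq0$. Hence (\ref{sign}) implies (\ref{term}).
\end{proof}

\begin{lemma}\label{dual}
Let $(q_i)_{i\geq l}$ be a finitely supported nonnegative sequence, and let $(e_i)_{i\geq l}$ be a nonnegative sequence satisfying the Gibbs condition. Let $\{J_s\}$ be a finite family of finite sets of indices. Let $K$ be the set of nonnegative sequences $(p_i)_{i\geq l}$ with
\begin{equation}\label{K}
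\begin{gathered}
\sum_i(q_i-p_i)=0,\qquad\sum_i(p_i-q_i)_+\leq\eps,\qquad\sum_ie_ip_i\leq E,\\
\sum_{i\in J_s}(q_i-p_i)\leq0\quad\text{for all }s .
\end{gathered}
\end{equation}
Then, with $\sup\emptyset=-\infty$ and $\gamma_i=\exp(-\beta e_i+\sum_s\alpha_s\mathbf 1_{i\in J_s})$,
$$
\sup_{p\in K}\sum_i(\eta(p_i)-\eta(q_i))=\inf_{\beta>0,\ \alpha_s\geq0}\Big\{\beta\Big(E-\sum_ie_iq_i\Big)+\Psi_l(q,\gamma)\Big\}.
$$
\end{lemma}

\begin{proof}
The nonnegative sequences with $\sum_ip_i\leq C$ and $\sum_ie_ip_i\leq C$ form a compact subset of $\ell_1$, since $e_i\to+\infty$. The inequality $\eta(p_i)\leq\beta e_ip_i+e^{-\beta e_i}$, with $\beta>0$ arbitrarily small, shows that $\sum_i\eta(p_i)$ converges uniformly on this set. So it is continuous there.

Add the components of a finite-dimensional vector $\delta$ to the right-hand sides in (\ref{K}), and let $V(\delta)$ be the resulting supremum. The function $V$ is concave, never equal to $+\infty$, and not identically $-\infty$. It is upper semicontinuous by the compactness above and the lower semicontinuity of $\sum_ie_ip_i$. By the Fenchel--Moreau theorem \cite[Theorem 12.2]{Rock}, such a function satisfies $V(0)=\inf_y\sup_\delta\{V(\delta)-\langle y,\delta\rangle\}$. In other words, $V(0)$ is the infimum over Lagrange multipliers of the supremum of the Lagrangian over nonnegative $p$ with $\sum_ie_ip_i<+\infty$.

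Write the multipliers of the constraints (\ref{K}), in order, as $-1-\ln u\in\mathbb R$, $\ln(u/v)\geq0$, $\beta\geq0$ and $\alpha_s\geq0$. The Lagrangian becomes
$$\beta\Big(E-\sum_ie_iq_i\Big)+\eps\ln\frac uv+\sum_i\ell_i(p_i),$$
where
$$\ell_i(y)=\eta(y)-\eta(q_i)+(1+\ln(u\gamma_i))(y-q_i)-(y-q_i)_+\ln\frac uv .$$
The function $\ell_i$ is concave. Its derivative is $\ln(u\gamma_i/y)$ for $y<q_i$ and $\ln(v\gamma_i/y)$ for $y>q_i$. Its maximum is therefore attained at $w_i=[q_i]_{v\gamma_i}^{u\gamma_i}$, and substitution gives $\ell_i(w_i)=D(q_i\|w_i)$.

If $\beta>0$, then $\sum_ie_iw_i<+\infty$, so $w$ maximizes the Lagrangian. If $\beta=0$, then $\ell_i(w_i)=v$ for all large $i$, and the supremum is $+\infty$. Taking the infimum over the multipliers completes the proof.
\end{proof}

\end{document}
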